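Claude

*Autonomous unpublished manuscript*

Article

# Linear Nonexpansive Mappings on 2-Uniformly Convex and 2-Uniformly Smooth Banach Spaces Are Similar to Hilbert Space Contractions

**Abstract:** We prove that every linear nonexpansive mapping on a 2-uniformly convex and 2-uniformly smooth Banach space is nonexpansive for an equivalent inner product norm. The distortion depends only on the convexity and smoothness constants. The theorem extends neither to commuting pairs nor to nonlinear mappings. If $X$ is any such space other than a Hilbert space, then $L^2([0,1];X)$ carries two commuting linear nonexpansive mappings with no common inner product norm of this kind. It also carries a nonexpansive mapping that is not nonexpansive for any bi-Lipschitz equivalent metric induced from a Hilbert or CAT(0) space. Moreover, every bounded group of operators on a Hilbert space is isometric for an equivalent 2-uniformly convex and 2-uniformly smooth norm. The applications in these spaces include strong convergence for generalized split feasibility problems with an affine nonexpansive mapping, with no restriction on the smoothness constant, and von Neumann's inequality up to a constant.

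**Keywords:** nonexpansive mapping; similarity to a contraction; 2-uniformly convex space; 2-uniformly smooth space; generalized split feasibility problem

**MSC:** 47H09; 47A65; 46B03; 47J25

## 1. Introduction

Let $\mathcal A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. For closed convex sets $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$, the split feasibility problem of Censor and Elfving [1] reads

$$(SFP)\qquad\text{find } b\in\mathcal C\text{ with }\mathcal Ab\in\mathcal Q .$$

Takahashi, Xu and Yao [2] replaced the two sets by the zeros of a maximal monotone operator $\mathcal B$ and the fixed point set $F(\mathcal T)$ of a nonexpansive mapping $\mathcal T$:

$$(GSFP)\qquad\text{find } b\text{ with }0\in\mathcal Bb\text{ and }\mathcal Ab\in F(\mathcal T).$$

We write $\Omega$ for the set of solutions.

Several authors have looked for Banach spaces in which the Hilbert space theory of such problems survives [3–5]. In 2020, Zi, Ma and Du [5] proved strong convergence of a Halpern-type algorithm for (GSFP) in spaces that are both 2-uniformly convex and 2-uniformly smooth, with smoothness constant $k\le 1/\sqrt2$. This bound forces the parallelogram law (see Section 2, and compare Chidume [6]). Other theorems, such as those in [7], do apply outside Hilbert spaces, but they take $\mathcal T$ to be demimetric. The key inequality is then a hypothesis and is no longer derived from nonexpansiveness.

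Without the bound on $k$, the spaces of [5] need not be Hilbert spaces. They are still isomorphic to Hilbert spaces, by the work of Kwapień [8] and of Figiel and Pisier [9]. An equivalent norm changes neither the boundedness of $\mathcal A$ nor the maximal monotonicity of $\mathcal B$. Whether this setting really goes beyond Hilbert spaces is therefore a question about $\mathcal T$:

*Can the Hilbert structure be chosen so that a given nonexpansive mapping stays nonexpansive?*

For linear $\mathcal T$, this is a case of the classical problem of similarity to a contraction, and isomorphism to a Hilbert space does not settle it. Foguel [10] found a power bounded Hilbert space operator $\mathcal T$ that is not similar to a contraction, although it is nonexpansive for the equivalent norm $\sup_{n\ge0}|\mathcal T^nx|$. Paulsen [11] characterized similarity by complete polynomial boundedness, and Pisier [12] showed that polynomial boundedness is not enough.

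In this paper, we show that the answer is yes for every linear mapping (Theorem 1). This gives a geometric characterization of the operators similar to contractions. The answer is no for commuting pairs of linear mappings, and it is no for a single nonlinear mapping even when nonlinear changes of metric are allowed. Both failures occur in every non-Hilbert space of the class that has the form $L^2([0,1];X)$ (Theorem 2). For groups, the two geometric hypotheses impose nothing beyond boundedness (Theorem 3). Section 4 applies these results to (GSFP) and to linear iterations.

## 2. Preliminaries

All spaces are real and nonzero. For a function $f$ on a Banach space $\mathcal E$, put

$$\Delta_hf(x)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$

The space $\mathcal E$ is 2-uniformly convex if its modulus of convexity satisfies $\delta_{\mathcal E}(t)\ge at^2$ for some $a>0$. It is 2-uniformly smooth if its modulus of smoothness satisfies $\rho_{\mathcal E}(t)\le a't^2$ for some $a'$.

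**Lemma 1** (see [13]). *A Banach space $\mathcal E$ is 2-uniformly convex and 2-uniformly smooth if and only if there are $0<\mu\le1\le\nu$ such that*

$$\mu\|h\|^2\le\tfrac12\big(\|x+h\|^2+\|x-h\|^2\big)-\|x\|^2\le\nu\|h\|^2\qquad(x,h\in\mathcal E).\tag{1}$$

*In $\ell_4$, the upper inequality holds with $\nu=3$.*

When (1) holds, we say that $\mathcal E$ *has constants $(\mu,\nu)$*. The same constants are valid in $\ell_2(\mathcal E)$ and $L^2([0,1];\mathcal E)$. The normalized duality mapping $\mathcal J:\mathcal E\to\mathcal E^*$ is then a homogeneous bijection, and both $\mathcal J$ and $\mathcal J^{-1}$ are uniformly continuous on bounded sets.

By (1), the function $t\mapsto\|x+th\|^2-\mu t^2\|h\|^2$ is convex, and it becomes concave when $\mu$ is replaced by $\nu$. Hence the functional $\psi(b,e)=\|b\|^2-2\langle b,\mathcal Je\rangle+\|e\|^2$ satisfies

$$\mu\|b-e\|^2\le\psi(b,e)\le\nu\|b-e\|^2 .\tag{2}$$

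The smoothness constant $k$ of [5] corresponds to $\nu=2k^2$. If the upper inequality in (1) holds with $\nu=1$, then applying it to the pair $(x+h,x-h)$ gives the reverse inequality. The norm then comes from an inner product.

On the other hand, for $\epsilon>0$ let $X_\epsilon$ be $\mathbb R^2$ with

$$\|x\|^2=x_1^2+x_2^2+\epsilon\,(x_1^4+x_2^4)^{1/2}.$$

The unit coordinate vectors violate the parallelogram law, and by Lemma 1 this space has constants $((1+\epsilon)^{-1},1+2\epsilon)$. Thus non-Hilbert examples exist with both constants arbitrarily close to $1$.

**Definition 1.** *Let $\mathcal E$ have constants $(\mu,\nu)$.*

- (i) *An inner product $[\cdot,\cdot]$ on $\mathcal E$ is admissible if $\mu\|x\|^2\le[x,x]\le\nu\|x\|^2$ for all $x$.*
- (ii) *A metric $d$ on $\mathcal E$ is equivalent if $d(x,y)/\|x-y\|$ is bounded above and below by positive constants for $x\ne y$.*
- (iii) *A metric $d$ is quadrilateral if, for all points $x_1,\dots,x_4$,*
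$$d(x_1,x_3)^2+d(x_2,x_4)^2\le d(x_1,x_2)^2+d(x_2,x_3)^2+d(x_3,x_4)^2+d(x_4,x_1)^2 .$$

The metric of any subset of a Hilbert space, or more generally of a CAT(0) space, is quadrilateral [14].

**Definition 2.** *A mapping $\mathcal T:\mathcal E\to\mathcal E$ with $F(\mathcal T)\ne\emptyset$ is*

- (i) *$\tau$-quasi-strictly pseudocontractive if $\|\mathcal Tb-p\|^2\le\|b-p\|^2+\tau\|b-\mathcal Tb\|^2$ for all $b\in\mathcal E$ and $p\in F(\mathcal T)$;*
- (ii) *relatively nonexpansive if $\psi(p,\mathcal Tb)\le\psi(p,b)$ for all such $b,p$, and if $b_n\rightharpoonup b$ and $b_n-\mathcal Tb_n\to0$ imply $b\in F(\mathcal T)$;*
- (iii) *strongly relatively nonexpansive if it is relatively nonexpansive and $\psi(\mathcal Tb_n,b_n)\to0$ for every bounded sequence such that $\psi(p,b_n)-\psi(p,\mathcal Tb_n)\to0$ for some $p\in F(\mathcal T)$.*

We need four more known results. The last three are used only in Section 4.

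**Lemma 2** (see [15]). *Let $f$ be a Lipschitz mapping from a finite-dimensional normed space $Y$ into a metric space $(M,d)$. For almost every $x\in Y$, there is a seminorm $N_x$ on $Y$ such that*

$$d\big(f(x+y),f(x+y')\big)=N_x(y-y')+o(\|y\|+\|y'\|)\qquad(y,y'\to0).$$

**Lemma 3** (see [16]). *Let $\mathcal E$ be uniformly convex and uniformly smooth, let $\mathcal B\subset\mathcal E\times\mathcal E^*$ be maximal monotone, and let $r>0$. The resolvent $Q_r^{\mathcal B}=(\mathcal J+r\mathcal B)^{-1}\mathcal J$ is single-valued and everywhere defined, and*

$$\psi(p,Q_r^{\mathcal B}e)+\psi(Q_r^{\mathcal B}e,e)\le\psi(p,e)\qquad(p\in\mathcal B^{-1}0,\ e\in\mathcal E).$$

**Lemma 4** (see [17]). *Let $\mathcal E$ be uniformly convex and uniformly smooth, and let $\mathcal U:\mathcal E\to\mathcal E$ be strongly relatively nonexpansive. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For all $u,b_1\in\mathcal E$, the sequence*

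$$b_{n+1}=\mathcal J^{-1}\big(\alpha_n\mathcal Ju+(1-\alpha_n)\mathcal J\mathcal Ub_n\big)$$

*converges strongly to $\Pi_{F(\mathcal U)}u$, the minimizer of $\psi(\cdot,u)$ on $F(\mathcal U)$.*

**Lemma 5** (see [18,19]). *Let $\mathcal T$ be a linear operator of norm at most one on a Hilbert space.*

- (A) *For every real polynomial $P$, $\|P(\mathcal T)\|\le\max\{|P(z)|:z\in\mathbb C,\ |z|\le1\}$.*
- (B) *If $\{\mathcal T^nx\}$ converges weakly for every $x$, then $N^{-1}\sum_{j\le N}\mathcal T^{n_j}x$ converges strongly for every $x$ and all $n_1<n_2<\cdots$.*

## 3. Main Results

We begin with the positive answer for one linear mapping.

**Theorem 1.** *Let $\mathcal E$ be a 2-uniformly convex and 2-uniformly smooth Banach space with constants $(\mu,\nu)$. Let $D\subset\mathcal E$ be a linear subspace, and let $\mathcal T:D\to\mathcal E$ be linear and nonexpansive. Then there is an inner product $[\cdot,\cdot]$ on $\mathcal E$ such that*

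$$\mu\|x\|^2\le[x,x]\le\nu\|x\|^2\quad(x\in\mathcal E),\qquad[\mathcal Tx,\mathcal Tx]\le[x,x]\quad(x\in D).$$

**Proof.** Let $V$ be the linear span of the tensors $x\otimes x$ in the algebraic tensor product $\mathcal E\otimes\mathcal E$. By a *representation* of $\sigma\in V$ we mean an identity with finite, possibly empty, sums

$$\sigma=\sum_ia_i\otimes a_i-\sum_jb_j\otimes b_j+\sum_l\big(\mathcal Tx_l\otimes\mathcal Tx_l-x_l\otimes x_l\big),\tag{3}$$

where $a_i,b_j\in\mathcal E$ and $x_l\in D$. Its *cost* is $\nu\sum_i\|a_i\|^2-\mu\sum_j\|b_j\|^2$. Every $\sigma\in V$ has a representation.

We claim that every representation of $0$ has nonnegative cost. Let $g_l,g_j',g_i''$ be independent standard Gaussian variables, and put $G=\sum_lg_lx_l$. When $\sigma=0$, identity (3) says that the centered Gaussian vectors

$$G+\sum_jg_j'b_j\qquad\text{and}\qquad\mathcal TG+\sum_ig_i''a_i$$

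have the same covariance. They take values in a finite-dimensional space, so they have the same distribution.

Let $Z$ be a square integrable random vector and let $g$ be a standard Gaussian variable independent of $Z$. Since $g$ is symmetric, (1) gives

$$\mu\|h\|^2\le\mathbb E\|Z+gh\|^2-\mathbb E\|Z\|^2\le\nu\|h\|^2 .$$

Applying this to one summand at a time, we obtain

$$\begin{aligned}
\mathbb E\|G\|^2+\mu\sum_j\|b_j\|^2&\le\mathbb E\Big\|G+\sum_jg_j'b_j\Big\|^2=\mathbb E\Big\|\mathcal TG+\sum_ig_i''a_i\Big\|^2\\
&\le\mathbb E\|\mathcal TG\|^2+\nu\sum_i\|a_i\|^2 .
\end{aligned}\tag{4}$$

Since $\|\mathcal TG\|\le\|G\|$, the claim follows.

Let $\omega(\sigma)$ be the infimum of the costs of the representations of $\sigma$. Adding a fixed representation of $-\sigma$ and using the claim shows that $\omega(\sigma)>-\infty$. Also $\omega(0)=0$. Representations can be added and multiplied by positive numbers, so $\omega$ is sublinear. By the Hahn–Banach theorem, there is a linear functional $\ell\le\omega$ on $V$. Put

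$$[x,y]=\tfrac12\,\ell(x\otimes y+y\otimes x).$$

Representations with a single term give

$$\ell(x\otimes x)\le\nu\|x\|^2,\qquad\ell(-x\otimes x)\le-\mu\|x\|^2,\qquad\ell(\mathcal Tx\otimes\mathcal Tx-x\otimes x)\le0,$$

the last one for $x\in D$. These are the required inequalities. $\square$

**Remark 1.**

- (a) Comparing Gaussian sums with equal covariance and then separating is the method behind Kwapień's theorem [8]. The additional point in (4) is that $\mathbb E\|G\|^2$ and $\mathbb E\|\mathcal TG\|^2$ occur with coefficient exactly one, so they can be eliminated however large they are. Type 2 and cotype 2 do not give this, and Foguel's operator [10] shows that they would not suffice.
- (b) For surjective isometries, an invariant equivalent inner product already follows from [8,9] and Sz.-Nagy's theorem (see [18]). We have not found the general case in the literature.
- (c) Neither geometric hypothesis can be omitted. For $1<p<\infty$, $p\ne2$, the space $\ell_p$ satisfies one of them and has no equivalent inner product.
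- (d) If $\mathcal E$ is complex and $\mathcal T$ is complex linear, then $\frac12([x,x]+[ix,ix])$ is a Hermitian form with the same properties.

**Corollary 1.** *A bounded operator on a Hilbert space is similar to an operator of norm at most one if and only if it is nonexpansive for some equivalent norm that is 2-uniformly convex and 2-uniformly smooth.*

**Proof.** Similarity means nonexpansiveness for an equivalent inner product norm, and such a norm has constants $(1,1)$. The converse is Theorem 1. $\square$

Theorem 1 also turns linear accretive operators into monotone ones.

**Corollary 2.** *Let $\mathcal E$ have constants $(\mu,\nu)$.*

- (i) *Let $\mathcal M\subset\mathcal E\times\mathcal E$ be a linear subspace that is accretive, that is, $\|x+tv\|\ge\|x\|$ for all $(x,v)\in\mathcal M$ and $t>0$. Then some admissible inner product satisfies $[x,v]\ge0$ for all $(x,v)\in\mathcal M$.*
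- (ii) *Every strongly continuous semigroup $\{\mathcal T_t\}_{t\ge0}$ of linear nonexpansive mappings on $\mathcal E$ is nonexpansive for a single admissible inner product.*

**Proof.** By Tychonoff's theorem, the admissible inner products form a compact set for pointwise convergence.

For (i), the mapping $x+v/n\mapsto x$ is well defined, linear and nonexpansive on a subspace of $\mathcal E$. Theorem 1 gives an admissible inner product with $2[x,v]_n\ge-\nu\|v\|^2/n$ on $\mathcal M$. Take a cluster point.

For (ii), apply Theorem 1 to $\mathcal T_{1/n!}$ and take a cluster point. It works for all rational $t\ge0$, and hence for all $t\ge0$ by continuity. $\square$

Next we show that Theorem 1 extends neither to two commuting mappings nor to nonlinear mappings, however close the constants are to $1$.

**Theorem 2.** *Let $X$ be a 2-uniformly convex and 2-uniformly smooth Banach space, and let $\mathcal E=L^2([0,1];X)$. The following statements are equivalent.*

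- (a) *The norm of $X$ comes from an inner product.*
- (b) *Any two commuting linear nonexpansive mappings on $\mathcal E$ are both nonexpansive for some equivalent inner product norm.*
- (c) *Every nonexpansive mapping $\mathcal T:\mathcal E\to\mathcal E$ with $\mathcal T0=0$ is nonexpansive for some equivalent quadrilateral metric.*

**Proof.** Clearly (a) implies (b) and (c). Assume that (a) fails. Splitting $[0,1]$ into countably many intervals shows that a countable $\ell_2$-sum of copies of $\mathcal E$ is linearly isometric to $\mathcal E$. We may therefore build the counterexamples on such sums. Both come from one obstruction, which is constructed in Steps 1 and 2.

**Step 1.** *There are a linear mapping $P$ of norm at most one from $\mathcal E$ to the Euclidean plane, unit vectors $w_1,\dots,w_4\in\mathcal E$, and a vector $\eta=\sum_j\lambda_jw_j$ with $\sum_j\lambda_j^2=1$, such that $\eta\neq0$, $P\eta=0$, and both $(Pw_1,Pw_2)$ and $(Pw_3,Pw_4)$ are orthonormal bases.*

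The dual $X^*$ is not a Hilbert space, so it has a two-dimensional subspace $Z$ on which the parallelogram law fails. Choose a basis $z_1,z_2$ of $Z$, scaled so that

$$z(t)=z_1\cos2\pi t+z_2\sin2\pi t\qquad\text{satisfies}\qquad\int_0^1\|z(t)\|^2\,dt=1 .$$

For a unit vector $u=(u_1,u_2)=(\cos2\pi s,\sin2\pi s)$, put

$$z_u(t)=z(t+s)=u_1z(t)+u_2z(t+\tfrac14),\qquad w_u(t)=\mathcal J^{-1}z_u(t),$$

where $\mathcal J$ is the duality mapping of $X$. Since $z_u$ depends linearly on $u$, the formula

$$Pf\cdot u=\int_0^1\langle f(t),z_u(t)\rangle\,dt$$

defines a linear mapping $P:\mathcal E\to\mathbb R^2$. Each $z_u$ has $L^2$-norm one, so $\|P\|\le1$. Moreover, $\|w_u\|=1$ and $Pw_u\cdot u=1$. Hence $Pw_u=u$.

Let $w_1=w_{(1,0)}$ and $w_2=w_{(0,1)}$. Suppose that $w_u=u_1w_1+u_2w_2$ for every $u$. Evaluating these continuous functions at $t=0$ shows that $\mathcal J^{-1}$ is linear on $Z$. Then $\|z\|^2=\langle\mathcal J^{-1}z,z\rangle$ is a quadratic form on $Z$, a contradiction. So the equality fails for some $u$, and we take

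$$w_3=w_u,\qquad w_4=w_{(-u_2,u_1)},\qquad\eta=(w_3-u_1w_1-u_2w_2)/\sqrt2 .$$

**Step 2.** Let $\mathcal F=\ell_2(\mathcal E)$. Write $f^{(k)}$ for the sequence with $f$ in position $k$ and zeros elsewhere. For $n\ge1$, let $Y_n$ be the span of the vectors $w_j^{(k)}$ with $j\le4$ and $k\le2^n$. For $i\le4$, define $S_{n,i}:\mathcal F\to Y_n$ by

$$S_{n,i}(f_1,f_2,\dots)=\sum_{k\le2^{n-1}}\Big((Pf_k)_1\,w_i^{(2k-1)}+(Pf_k)_2\,w_i^{(2k)}\Big).$$

These mappings are linear and nonexpansive. Below, $v$ denotes a possibly empty word in the letters $1,2,3,4$, of length $|v|\le n$, and $vi$ is $v$ followed by the letter $i$.

*Suppose that quadratic forms $q_v$ on $Y_n$ satisfy, for all $y\in Y_n$,*

$$\|y\|^2\le q_v(y)\le K\|y\|^2\quad(|v|\le n),\qquad q_v(S_{n,i}y)\le q_{vi}(y)\quad(|v|<n,\ i\le4).\tag{5}$$

*Then*

$$K\ge1+n\|\eta\|^2/4 .\tag{6}$$

To prove this, fix $|v|<n$, $i\le4$ and $k\le2^{n-|v|-1}$. The quadratic form $R=q_{vi}-q_v\circ S_{n,i}$ is nonnegative, so $\sqrt R$ is a seminorm. Since $S_{n,i}\eta^{(k)}=0$, the Cauchy–Schwarz inequality gives

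$$\|\eta\|^2\le q_{vi}(\eta^{(k)})=R(\eta^{(k)})\le\sum_{j=1}^4R(w_j^{(k)}).$$

Now consider the quadratic form $u\mapsto q_v\big(u_1w_i^{(2k-1)}+u_2w_i^{(2k)}\big)$ on $\mathbb R^2$. Computing its trace in the two orthonormal bases of Step 1, we get

$$\sum_{j=1}^4q_v(S_{n,i}w_j^{(k)})=2q_v(w_i^{(2k-1)})+2q_v(w_i^{(2k)}).$$

The last two formulas yield

$$\frac14\sum_{j=1}^4q_{vi}(w_j^{(k)})\ge\frac12\Big(q_v(w_i^{(2k-1)})+q_v(w_i^{(2k)})\Big)+\frac{\|\eta\|^2}4 .\tag{7}$$

Let $M(v)$ be the mean of $q_v(w_j^{(k)})$ over $j\le4$ and $k\le2^{n-|v|}$. Then $1\le M(v)\le K$. Averaging (7) over $i$ and $k$ gives

$$\frac14\sum_{i=1}^4M(vi)\ge M(v)+\frac{\|\eta\|^2}{4}.$$

Starting from the empty word, we can thus append $n$ letters, each of which raises $M$ by at least $\|\eta\|^2/4$. This proves (6).

**Step 3.** *Statement (b) fails.*

Fix $n$. If $v'=vi_1\cdots i_r$, put $S_{v,v'}=S_{n,i_1}\cdots S_{n,i_r}$, with $S_{v,v}=\mathcal I$. Then

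$$S_{v,v'}S_{v',v''}=S_{v,v''}.\tag{8}$$

Number the words of length $n$ from $1$ to $4^n$ in lexicographic order. For $1\le a\le b\le4^n$, let $v(a,b)$ be the longest common prefix of the words numbered $a,\dots,b$. When the interval $[a,b]$ is enlarged, $v(a,b)$ is replaced by one of its prefixes.

Form the $\ell_2$-sum of copies $\mathcal F_{n,a,b}$ of $\mathcal F$, over all $n$ and all such $a,b$. Define operators $\mathcal T_1,\mathcal T_2$ on this sum as follows.

- $\mathcal T_1$ maps $\mathcal F_{n,a,b}$ into $\mathcal F_{n,a-1,b}$ by $S_{v(a-1,b),\,v(a,b)}$, and vanishes on it if $a=1$.
- $\mathcal T_2$ maps $\mathcal F_{n,a,b}$ into $\mathcal F_{n,a,b+1}$ by $S_{v(a,b+1),\,v(a,b)}$, and vanishes on it if $b=4^n$.

Each operator sends different summands into different summands, so it is nonexpansive. Both $\mathcal T_1\mathcal T_2$ and $\mathcal T_2\mathcal T_1$ vanish on $\mathcal F_{n,a,b}$ if $a=1$ or $b=4^n$. Otherwise, by (8), both map it into $\mathcal F_{n,a-1,b+1}$ by $S_{v(a-1,b+1),\,v(a,b)}$. Hence $\mathcal T_1$ and $\mathcal T_2$ commute.

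Suppose that a quadratic form $q$ satisfies $\|\cdot\|^2\le q\le K\|\cdot\|^2$, $q\circ\mathcal T_1\le q$ and $q\circ\mathcal T_2\le q$. For fixed $n$, the words of length $n$ that begin with $v$ fill an interval $[a_v,b_v]$, and $v(a_v,b_v)=v$. Let $q_v$ be the restriction of $q$ to the copy of $Y_n$ in $\mathcal F_{n,a_v,b_v}$. The operator

$$\mathcal T_1^{\,a_{vi}-a_v}\,\mathcal T_2^{\,b_v-b_{vi}}$$

maps the summand belonging to $vi$ into the summand belonging to $v$ by $S_{n,i}$. Thus (5) holds for every $n$ with the same $K$, contrary to (6).

**Step 4.** *Statement (c) fails.*

For integers $l\ge3$, put

$$S_{n,i}^l=(1-2/l)\,S_{n,i}+\mathcal I/l .$$

This operator has norm at most $1-1/l$ and leaves $Y_n$ invariant. For fixed $n$, it is invertible on $Y_n$ for all large $l$, because $Y_n$ is finite-dimensional. We construct one nonexpansive mapping that has all these operators among its local linear parts.

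Number the triples $(n,l,v)$, with $|v|\le n$, by $m=1,2,\dots$, so that $(n,l,v)$ always precedes $(n,l,vi)$. Put $w=w_1^{(1)}$ and $c_m=4^mw$. These points belong to every $Y_n$.

If $m$ is the number of $(n,l,vi)$ and $m'$ is the number of $(n,l,v)$, put $t_m=4^{m'}$ and $U_m=S_{n,i}^l$. If the word in the $m$th triple is empty, put $t_m=0$ and $U_m=0$. In all cases $0\le t_m\le4^{m-1}$, and $t_1=0$.

Let $\phi:[0,\infty)\to\mathbb R$ be the continuous function that vanishes at $0$, equals $t_m$ on $[4^m-1,4^m+1]$, and is affine on the remaining intervals. For $m\ge2$, the gap before the $m$th interval has length

$$3\cdot4^{m-1}-2\ge|t_m-t_{m-1}|.$$

Hence $\phi$ is 1-Lipschitz.

With $l$ taken from the $m$th triple, define $\chi_m(0)=0$ and

$$\chi_m(y)=\min\Big\{1,\ \frac1l\log_+\frac1{2\|y\|}\Big\}\,y\qquad(y\ne0).$$

Then $\chi_m$ is the identity near $0$ and vanishes for $\|y\|\ge1/2$. For $0<\|y\|\le\|y'\|$,

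$$\|\chi_m(y')-\chi_m(y)\|\le\|y'-y\|+\frac{\|y\|}{l}\log\frac{\|y'\|}{\|y\|}\le\Big(1+\frac1l\Big)\|y'-y\| .$$

So $U_m\chi_m$ is nonexpansive. Define

$$\mathcal Tx=\phi(\|x\|)\,w+\sum_mU_m\chi_m(x-c_m)\qquad(x\in\mathcal F).$$

On the open unit ball about $c_m$, the first term is constant and only the $m$th summand can be nonzero. Outside the closed balls of radius $1/2$ about the points $c_m$, the sum vanishes. Thus $\mathcal T$ is nonexpansive near every point. By subdividing segments, it is nonexpansive on $\mathcal F$. Also $\mathcal T0=0$.

Suppose that $\mathcal T$ is nonexpansive for a quadrilateral metric $d$, scaled so that

$$\|x-y\|^2\le d(x,y)^2\le K\|x-y\|^2 .$$

Fix $n$, and apply Lemma 2 to the inclusion of $Y_n$ in $(\mathcal F,d)$. Call $x\in Y_n$ *regular* if $N_x$ exists. At a regular point, $\|y\|^2\le N_x(y)^2\le K\|y\|^2$. Apply the quadrilateral inequality to $x$, $x+ty$, $x+t(y+y')$, $x+ty'$ and let $t\downarrow0$. This gives

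$$N_x(y+y')^2+N_x(y-y')^2\le2N_x(y)^2+2N_x(y')^2 .$$

As noted in Section 2, $N_x^2$ is therefore a quadratic form.

Take $l$ so large that the four operators $S^l_{n,i}$ are invertible on $Y_n$. For $x\in Y_n$, define $x_v\in Y_n$ by $x_\emptyset=x$ and $S^l_{n,i}x_{vi}=x_v$. Put $p_v=c_m+x_v$, where $m$ is the number of $(n,l,v)$. Each of the finitely many mappings $x\mapsto p_v$ is an affine bijection of $Y_n$. Hence, for almost every $x$, all the points $p_v$ are regular. If such an $x$ is small enough, then

$$\mathcal T(p_{vi}+y)=p_v+S^l_{n,i}y\qquad\text{for all small }y\in Y_n .$$

Since $\mathcal T$ is nonexpansive for $d$, the forms $q_v^l=N_{p_v}^2$ satisfy $q^l_v(S^l_{n,i}y)\le q^l_{vi}(y)$ for all $y\in Y_n$.

These forms are uniformly bounded on a finite-dimensional space. Along a subsequence $l\to\infty$, they converge to forms satisfying (5). Since $n$ is arbitrary, this contradicts (6). $\square$

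For groups, 2-uniform convexity and 2-uniform smoothness can always be arranged together.

**Theorem 3.** *Let $\mathcal G$ be a group of invertible linear operators on a Hilbert space $(\mathcal H,|\cdot|)$, with $K=\sup_{g\in\mathcal G}\|g\|<\infty$. Then there is a $\mathcal G$-invariant norm on $\mathcal H$ that has constants $(K^{-2},K^2)$ and satisfies $|x|\le\|x\|\le K|x|$.*

**Proof.** Put $\Phi_0(x)=\sup_g|gx|^2$ and $\Psi(x)=\inf_g|gx|^2$, and define

$$\Phi_{n+1}(x)=\sup_{y\in\mathcal H}\Big\{\tfrac12\big(\Phi_n(x+y)+\Phi_n(x-y)\big)-K^2\Phi_0(y)\Big\}.\tag{9}$$

Taking $y=0$ shows that $\Phi_n\le\Phi_{n+1}$.

Fix $g\in\mathcal G$. The group property gives $\Phi_0(x)\le K^2|gx|^2$. If the same bound holds for $\Phi_n$, then the parallelogram law gives

$$\Phi_{n+1}(x)\le K^2\sup_y\big(|gx|^2+|gy|^2-\Phi_0(y)\big)\le K^2|gx|^2 .$$

Hence $\Phi=\lim_n\Phi_n$ exists, and $\Phi_0\le\Phi\le K^2\Psi$. By induction, $\Phi$ is $\mathcal G$-invariant and $\Phi(tx)=t^2\Phi(x)$ for all real $t$.

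Each function $f(x)=|gx|^2$ satisfies

$$\Delta_hf(x)\ge\Psi(h)\qquad(x,h\in\mathcal H).$$

This property is preserved by translating the variable, taking averages, adding constants and taking finite-valued suprema. It therefore holds for every $\Phi_n$ and for $\Phi$. In particular, $\Phi$ is midpoint convex. Being locally bounded, it is convex, so $\|x\|=\Phi(x)^{1/2}$ is a norm.

Finally, taking $y=h$ in (9) and letting $n\to\infty$ gives $\Delta_h\Phi(x)\le K^2\Phi_0(h)$. Thus

$$K^{-2}\Phi(h)\le\Psi(h)\le\Delta_h\Phi(x)\le K^2\Phi_0(h)\le K^2\Phi(h),$$

which is (1). $\square$

**Remark 2.**

- (a) Formula (9) is a recursive form of Pisier's martingale renorming [20]. We use the fact that it preserves the strong convexity of the initial function. Bader, Furman, Gelander and Monod [21] obtained invariant norms that are uniformly convex and uniformly smooth, and Theorem 3 gives power type 2 for both moduli at once. For the role of invariant renormings in Mazur's rotation problem, see [22,23].
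- (b) Nonabelian free groups have bounded representations on Hilbert space that preserve no equivalent inner product ([18], Chapter 2). By Theorem 3, there is therefore a 2-uniformly convex and 2-uniformly smooth space whose group of linear isometries preserves no equivalent inner product.

## 4. Some Applications

We now return to (GSFP), and then draw some consequences for linear operators.

**(I) Generalized split feasibility problem**

When $\mathcal T$ is affine, the algorithm of [5] can be used with any smoothness constant, provided that the duality mapping of the second space is replaced by a suitable linear operator.

**Theorem 4.** *Let $\mathcal E_1$ and $\mathcal E_2$ be 2-uniformly convex and 2-uniformly smooth Banach spaces with constants $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$. Let $\mathcal T:\mathcal E_2\to\mathcal E_2$ be affine and $\tau$-quasi-strictly pseudocontractive, with $0\le\tau<\mu_2$. Then there is an admissible inner product on $\mathcal E_2$ such that the operator $\mathcal L:\mathcal E_2\to\mathcal E_2^*$ given by $\langle x,\mathcal Ly\rangle=[x,y]$ has the following property.*

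*Let $\mathcal B\subset\mathcal E_1\times\mathcal E_1^*$ be maximal monotone, let $\mathcal A:\mathcal E_1\to\mathcal E_2$ be a nonzero bounded linear operator, and assume that $\Omega\neq\emptyset$. For $r>0$ and $u,b_1\in\mathcal E_1$, define*

$$\begin{cases}e_n=\mathcal J_1^{-1}\big(\mathcal J_1b_n-\gamma\mathcal A^*\mathcal L(\mathcal I-\mathcal T)\mathcal Ab_n\big),\\[2pt] b_{n+1}=\mathcal J_1^{-1}\big(\alpha_n\mathcal J_1u+(1-\alpha_n)\mathcal J_1Q_r^{\mathcal B}e_n\big),\end{cases}\tag{10}$$

*where $\mathcal J_1$ is the duality mapping of $\mathcal E_1$ and*

- (i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (ii) *$0<\gamma<\dfrac{\mu_1(1-\tau/\mu_2)}{\nu_2\|\mathcal A\|^2}$.*

*Then $\{b_n\}$ converges strongly to $\Pi_\Omega u$.*

**Proof.** Let $S$ be the linear part of $\mathcal T$, and put $\lambda=1-\tau/\mu_2\in(0,1]$. Then $\|Sy\|^2\le\|y\|^2+\tau\|y-Sy\|^2$ for all $y$. The convexity noted after Lemma 1 gives

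$$\|(1-\lambda)y+\lambda Sy\|^2\le(1-\lambda)\|y\|^2+\lambda\|Sy\|^2-\mu_2\lambda(1-\lambda)\|y-Sy\|^2\le\|y\|^2 .$$

In particular, $S$ is bounded, so $\mathcal T$ is weakly continuous. Apply Theorem 1 to $\mathcal I-\lambda(\mathcal I-S)$. Expanding the resulting inequality, we obtain

$$2[y-z,\,y-\mathcal Ty]\ge\lambda\,[y-\mathcal Ty,\,y-\mathcal Ty]\qquad(y\in\mathcal E_2,\ z\in F(\mathcal T)).\tag{11}$$

The Cauchy–Schwarz inequality also gives $\|\mathcal Lv\|^2\le\nu_2[v,v]$.

For $b\in\mathcal E_1$, put

$$v=(\mathcal I-\mathcal T)\mathcal Ab,\qquad\mathcal Vb=\mathcal J_1^{-1}(\mathcal J_1b-\gamma\mathcal A^*\mathcal Lv),\qquad\mathcal Ub=Q_r^{\mathcal B}\mathcal Vb .$$

Let $p\in\Omega$ and $e=\mathcal Vb$. By (2) and (11),

$$\begin{aligned}
\psi(p,e)-\psi(p,b)&=-\psi(e,b)-2\gamma\langle e-b,\mathcal A^*\mathcal Lv\rangle-2\gamma[\mathcal Ab-\mathcal Ap,v]\\
&\le\frac{\gamma^2}{\mu_1}\|\mathcal A^*\mathcal Lv\|^2-\gamma\lambda[v,v]\\
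&\le-\gamma\Big(\lambda-\frac{\gamma\nu_2\|\mathcal A\|^2}{\mu_1}\Big)[v,v].
\end{aligned}$$

By (ii) and Lemma 3, there is therefore a constant $\delta>0$ such that

$$\psi(p,\mathcal Ub)+\delta\|(\mathcal I-\mathcal T)\mathcal Ab\|^2+\mu_1\|\mathcal Ub-\mathcal Vb\|^2\le\psi(p,b).\tag{12}$$

Let $\{x_n\}$ be bounded, with $\psi(p,x_n)-\psi(p,\mathcal Ux_n)\to0$. By (12),

$$(\mathcal I-\mathcal T)\mathcal Ax_n\to0\qquad\text{and}\qquad\mathcal Ux_n-\mathcal Vx_n\to0 .\tag{13}$$

The uniform continuity of $\mathcal J_1^{-1}$ on bounded sets gives $\mathcal Vx_n-x_n\to0$. Hence $\psi(\mathcal Ux_n,x_n)\to0$ by (2).

Now let $x_n\rightharpoonup x$ and $x_n-\mathcal Ux_n\to0$. Then $\psi(p,x_n)-\psi(p,\mathcal Ux_n)\to0$, so (13) holds. Weak continuity gives $\mathcal Ax\in F(\mathcal T)$. The vectors

$$(\mathcal J_1\mathcal Vx_n-\mathcal J_1\mathcal Ux_n)/r\in\mathcal B\,\mathcal Ux_n$$

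tend to $0$ in norm, and $\mathcal Ux_n\rightharpoonup x$. Maximal monotonicity gives $0\in\mathcal Bx$. Thus $x\in\Omega$.

Since $\Omega\subset F(\mathcal U)$, it follows that $F(\mathcal U)=\Omega$ and that $\mathcal U$ is strongly relatively nonexpansive. Lemma 4 completes the proof. $\square$

**Remark 3.** Affine nonexpansive mappings with a fixed point are the case $\tau=0$. In Hilbert spaces all four constants may be taken equal to $1$. Then $\mathcal L$ is the duality mapping, and (10) and (ii) become the algorithm and the step size condition of [5]. In general, $\mathcal L$ depends on $\mathcal T$ and comes from the Hahn–Banach theorem, so we do not have a formula for it. By Theorem 2, an inner product that keeps $\mathcal T$ nonexpansive need not exist when $\mathcal T$ is not affine.

**(II) Linear iterations**

Foiaş [24] proved that von Neumann's inequality with constant one characterizes Hilbert spaces among complex Banach spaces. Müller and Tomilov [25] showed that the Blum–Hanson property of Lemma 5(B) fails for some power bounded Hilbert space operators, and hence for some equivalent norm. In the present class of spaces, the first property survives up to a constant and the second survives unchanged.

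**Corollary 3.** *Let $\mathcal E$ have constants $(\mu,\nu)$, and let $\mathcal T:\mathcal E\to\mathcal E$ be linear and nonexpansive.*

- (i) *For every real polynomial $P$,*
$$\|P(\mathcal T)\|\le\sqrt{\nu/\mu}\ \max\{|P(z)|:z\in\mathbb C,\ |z|\le1\}.$$
- (ii) *If $\mathcal T^nx\rightharpoonup y$, then $N^{-1}\sum_{j\le N}\mathcal T^{n_j}x\to y$ strongly for all $n_1<n_2<\cdots$.*

**Proof.** Apply Lemma 5 with the inner product of Theorem 1. For (ii), first restrict $\mathcal T$ to the closed invariant subspace of vectors whose orbits converge weakly. $\square$

**(III) Joint similarity problem**

Pisier [26] constructed two commuting Hilbert space operators that are each similar to a contraction but are not jointly similar to contractions. Theorems 1 and 2 show that this can happen under a much stronger separate condition.

**Corollary 4.** *For every $\delta>0$, there are commuting operators $\mathcal T_1,\mathcal T_2$ on a separable Hilbert space with the following properties.*

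- (i) *For every convex combination $S$ of the products $\mathcal T_1^m\mathcal T_2^n$, $m,n\ge0$, there is an invertible $W$ with $\|W\|\,\|W^{-1}\|\le1+\delta$ and $\|WSW^{-1}\|\le1$.*
- (ii) *No invertible $W$ satisfies both $\|W\mathcal T_1W^{-1}\|\le1$ and $\|W\mathcal T_2W^{-1}\|\le1$.*

**Proof.** Take the pair given by Theorem 2 on $L^2([0,1];X_\epsilon)$, and regard it as acting on the Hilbert space $L^2([0,1];\mathbb R^2)$. The two norms differ by a factor of at most $\sqrt{1+\epsilon}$. Property (ii) is the failure of (b) in Theorem 2.

Every $S$ in (i) is nonexpansive on $L^2([0,1];X_\epsilon)$. Theorem 1 therefore gives a suitable $W$ with $\|W\|\,\|W^{-1}\|\le(1+\epsilon)\sqrt{1+2\epsilon}$. It remains to take $\epsilon$ small. $\square$

## 5. Conclusions

In a 2-uniformly convex and 2-uniformly smooth Banach space, every linear nonexpansive mapping becomes a Hilbert space contraction after a renorming of distortion at most $\sqrt{\nu/\mu}$. For affine mappings, this yields a strong convergence theorem for (GSFP) with no bound on the smoothness constant. The class is nevertheless richer than the class of Hilbert spaces. In each of its non-Hilbert members of the form $L^2([0,1];X)$, the reduction fails for a commuting pair of linear mappings and for a single nonlinear mapping. Every bounded group of Hilbert space operators also acts isometrically on some member of the class.

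## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Takahashi, W.; Xu, H.K.; Yao, J.C. Iterative methods for generalized split feasibility problems in Hilbert spaces. *Set-Valued Var. Anal.* **2015**, *23*, 205–221.
3. Tang, J.F.; Chang, S.S.; Wang, L.; Wang, X.R. On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces. *J. Inequal. Appl.* **2015**, *2015*, 305.
4. Ansari, Q.H.; Rehan, A. Iterative methods for generalized split feasibility problems in Banach spaces. *Carpathian J. Math.* **2017**, *33*, 9–26.
5. Zi, X.; Ma, Z.; Du, W.-S. Strong convergence theorems for generalized split feasibility problems in Banach spaces. *Mathematics* **2020**, *8*, 892.
6. Chidume, C.E. Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces". *J. Inequal. Appl.* **2021**, *2021*, 47.
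7. Nakajo, K. On strong convergence for the split common null point problem in two Banach spaces. *J. Convex Anal.* **2025**, *32*, 1023–1044.
8. Kwapień, S. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* **1972**, *44*, 583–595.
9. Figiel, T.; Pisier, G. Séries aléatoires dans les espaces uniformément convexes ou uniformément lisses. *C. R. Acad. Sci. Paris Sér. A* **1974**, *279*, 611–614.
10. Foguel, S.R. A counterexample to a problem of Sz.-Nagy. *Proc. Am. Math. Soc.* **1964**, *15*, 788–790.
11. Paulsen, V.I. Every completely polynomially bounded operator is similar to a contraction. *J. Funct. Anal.* **1984**, *55*, 1–17.
12. Pisier, G. A polynomially bounded operator on Hilbert space which is not similar to a contraction. *J. Am. Math. Soc.* **1997**, *10*, 351–369.
13. Ball, K.; Carlen, E.A.; Lieb, E.H. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **1994**, *115*, 463–482.
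14. Berg, I.D.; Nikolaev, I.G. Quasilinearization and curvature of Aleksandrov spaces. *Geom. Dedicata* **2008**, *133*, 195–218.
15. Kirchheim, B. Rectifiable metric spaces: Local structure and regularity of the Hausdorff measure. *Proc. Am. Math. Soc.* **1994**, *121*, 113–123.
16. Kamimura, S.; Kohsaka, F.; Takahashi, W. Weak and strong convergence theorems for maximal monotone operators in a Banach space. *Set-Valued Anal.* **2004**, *12*, 417–429.
17. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *J. Nonlinear Anal. Optim.* **2012**, *3*, 67–77.
18. Pisier, G. *Similarity Problems and Completely Bounded Maps*, 2nd ed.; Lecture Notes in Mathematics 1618; Springer: Berlin, Germany, 2001.
19. Akcoglu, M.; Sucheston, L. On operator convergence in Hilbert space and in Lebesgue space. *Period. Math. Hungar.* **1972**, *2*, 235–244.
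20. Pisier, G. Martingales with values in uniformly convex spaces. *Israel J. Math.* **1975**, *20*, 326–350.
21. Bader, U.; Furman, A.; Gelander, T.; Monod, N. Property (T) and rigidity for actions on Banach spaces. *Acta Math.* **2007**, *198*, 57–105.
22. Ferenczi, V.; Rosendal, C. Non-unitarisable representations and maximal symmetry. *arXiv* **2014**, arXiv:1409.0141.
23. Cabello Sánchez, F.; Ferenczi, V.; Randrianantoanina, B. On Mazur rotations problem and its multidimensional versions. *arXiv* **2020**, arXiv:2012.08344.
24. Foiaş, C. Sur certains théorèmes de J. von Neumann concernant les ensembles spectraux. *Acta Sci. Math. (Szeged)* **1957**, *18*, 15–20.
25. Müller, V.; Tomilov, Y. Quasisimilarity of power bounded operators and Blum–Hanson property. *J. Funct. Anal.* **2007**, *246*, 385–399.
26. Pisier, G. Joint similarity problems and the generation of operator algebras with bounded length. *Integr. Equ. Oper. Theory* **1998**, *31*, 353–370.
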